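# How many snapshots reveal the direction of flow in an infinite-server queueing network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary network of $n\ge3$ infinite-server queues with exponential service times, in which every station has external arrivals and departures. The loads are of order $N$. The population is counted at Poisson epochs of rate $\beta\ge1$, each customer being detected with a known probability $p$. We determine the minimax mean squared error for the routing matrix, up to constants that depend only on $n$ and on bounds for $p$ and the normalized parameters. The lower bound holds even if the epochs, the arrival and service rates, and the undirected flows are known. The matching estimator needs none of these. With complete counts, the cross-moment method of Gupta, Mandjes, Ravner and Wang, applied to a thinned sample, has the optimal order precisely when $\beta=O(\sqrt{N/\log N})$. The number of snapshots needed to tell a clockwise from a counterclockwise circle grows linearly in $\beta$ up to this threshold, falls to order one at $\beta=N$, and then grows again. A fixed fraction of missed customers removes the fall.

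## 1. Introduction

Counting the customers at the stations of a network shows how many there are, but not who went where. Gupta, Mandjes, Ravner and Wang [11] showed that in an infinite-server network such counts, taken at Poisson epochs, nevertheless reveal the routing matrix. For known service-time distributions and complete counts, they prove that an estimator based on means and lag-one cross-moments is consistent, under an invertibility condition. They also derive moment equations for counts that miss some customers.

An attractive feature of their method is that it finds the *direction* of the flow. Their example is a circle routed clockwise or counterclockwise: the stationary distributions agree, but the cross-moments do not. The experiments in [11] use up to three million snapshots. It is natural to ask how many are necessary, and whether more traffic, faster sampling or other statistics would help.

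Our main contribution is an answer for exponential service times and a fixed number $n\ge3$ of stations, each with external arrivals and departures. Let the mean service times be of order one and the loads of order $N\ge 1$. Let $\beta\ge1$ be the sampling rate, and let the detection probability $p=1-\eta$ be known and bounded away from zero. Define

$$
\ell:=\max\Big\{\frac1N,\ \min\Big\{\eta,\sqrt{\frac{\eta}{\beta}}\Big\}\Big\},\qquad
\mathcal I:=1+\frac{\beta^2}{N}\log\Big(1+\frac1{(\beta\ell)^2}\Big). \tag{1}
$$

We prove that with $m+1$ snapshots, and hence a mean horizon $T=m/\beta$, the minimax mean squared error for the routing matrix is of order $\min\{1,1/(T\mathcal I)\}$, uniformly in $m,N,\beta,p$. One may read $\ell$ as the shortest time over which a change in the population can be resolved, and $\mathcal I$ as the information on the direction per unit of time.

The result shows how far the method of [11] can be improved.

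- The term $1$ in $\mathcal I$ is attained by means and cross-moments. No statistic of degree two in the counts carries more, whatever the load, the sampling rate or the lags used.
- The second term comes from the skewness of the increments. For $p=1$ it takes over at $\beta\asymp\sqrt{N/\log N}$, and for fixed $p<1$ only at $\beta\asymp N$. Below these thresholds no estimator improves the order $1/T$. Above them the gain grows to a factor $N$.
- The logarithm is due to the unusually short gaps of a Poisson process. It is unavailable under equidistant sampling, yet it can be attained without knowing which gaps were short.

The lower bound has to cope with an intractable likelihood, and a Gaussian approximation would discard the second term of $\mathcal I$. We therefore work with the exact generating function. Its derivative along a circulation splits into a quadratic and a cubic part, which account for the two terms in (1).

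We now discuss earlier work. For a single M/G/$\infty$ queue, Goldenshluger [10] bounds the risk of estimators based on sampled queue lengths, and proves a lower bound in a related Gaussian model. Inference for networks from external arrivals and departures is treated in [7, 17, 18]. Moment estimation of a discrete-time Markov chain from noisy aggregate counts is studied in [2].

The closest results on the role of the sampling rate concern compound Poisson processes. Duval and Hoffmann [6] follow the Fisher information from the Poisson to the Gaussian regime, and Duval [5] shows that features beyond the first two moments are lost when sampling is too coarse. In those models the increments are independent and observed without noise. Here both the dependence and the noise affect the rate. For the noise we borrow pre-averaging from Jacod et al. [12]; the scale $\sqrt{\eta/\beta}$ is familiar from noisy observations of diffusions [8].

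Detecting irreversibility through higher-order correlations is an established idea in physics [15, 16], and so is the use of odd functions of increments at several scales [4]. Recent work studies how direction is lost when a Markov chain is observed with a minimal gap [1], and how visible circulation is in a time series at a given sampling interval [3]. We know of no earlier matching bounds in terms of load, sampling rate and detection probability.

Section 2 describes the model and states the main theorem. Section 3 bounds the information on the direction, and Section 4 constructs the estimator. Section 5 treats the circle and completes the proof.

## 2. Model and objectives

The stations are labelled $1,\dots,n$, with $n\ge3$, and $0$ stands for the outside. Fix $\kappa\in(0,\frac12]$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $n$ and $\kappa$. All norms are Euclidean.

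- *Flows.* The parameter is $\theta=(\varrho,F)$. The mean population of station $i$ is $N\varrho_i$, and customers move from $i$ to $j$ at mean rate $NF_{ij}$, for $i,j\in\{0,\dots,n\}$. The matrix $F$ has zero diagonal and is *balanced*: $\sum_jF_{ij}=\sum_jF_{ji}=:\Lambda_i$ for all $i$.
- *Queues.* External arrivals at station $i$ are Poisson with rate $NF_{0i}$. Service times are exponential with rate $\mu_i=\Lambda_i/\varrho_i$, and the routing matrix $Q$ has entries $q_{ij}=F_{ij}/\Lambda_i$. Balance expresses the traffic equations. The population vector $M(t)$ is stationary.
- *Observations.* The epochs $0=s_0<\dots<s_m$ have independent exponential gaps $\tau_k=s_k-s_{k-1}$ of rate $\beta$, independent of the network. At each epoch each customer is detected independently with probability $p=1-\eta$. This gives count vectors $Y_0,\dots,Y_m$.

The parameter space $\Theta$ is the compact convex set of all such $\theta$ with

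$$
\kappa\le\varrho_i\le1/\kappa,\qquad F_{0i},F_{i0}\ge\kappa\quad(i\ge1),\qquad 0\le F_{ij}\le1/\kappa .
$$

The numbers $N,\beta,p$ are known. Write $F=S+A$ with $S$ symmetric and $A$ antisymmetric. Then $S$ describes the undirected network, while $A$ is a *circulation*: an antisymmetric matrix with zero row sums. Our objective is the following result.

**Theorem 1.** *For all $m\ge1$, $N\ge1$, $\beta\ge1$ and $p\in[\kappa,1]$, with $T=m/\beta$,*

$$
\inf_{\hat Q}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat Q-Q\|^2\asymp\min\Big\{1,\frac1{T\mathcal I}\Big\}.
$$

*The lower bound holds even if the epochs are observed, and on a subfamily in which $\varrho$, $S$ and the arrival and service rates are fixed. The upper bound is attained, for the whole of $\theta$, by an estimator that uses only $Y_0,\dots,Y_m$.*

We use a standard description of the network; see [13] for time reversal and [14] for Poisson processes. The customers' paths $\gamma:\mathbb R\to\{0,\dots,n\}$ form a Poisson process with intensity $N\nu$. On a window $[0,H]$, consider paths that visit $i_0,\dots,i_r$, where $r\ge1$ and only $i_0,i_r$ may be $0$. With $\mu_0:=0$, their jump times have $\nu$-density

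$$
\frac{F_{i_0i_1}\cdots F_{i_{r-1}i_r}}{\varrho_{i_1}\cdots\varrho_{i_{r-1}}}\exp\Big(-\int_0^H\mu_{\gamma(t)}\,dt\Big). \tag{2}
$$

Let $L$ and $L^*$ be the generators on $\{0,\dots,n\}$ in which $0$ is absorbing and the rates from $i\ge1$ to $j\neq i$ are $F_{ij}/\varrho_i$ and $F_{ji}/\varrho_i$, respectively. Given the station at time $t$, or given a jump at time $t$, the future and the reversed past are independent Markov chains with generators $L$ and $L^*$.

Once the epochs are fixed, we include the detections in $\nu$ as independent marks. The joint cumulant of sums $\sum_\gamma f_1(\gamma),\dots,\sum_\gamma f_r(\gamma)$ over the customers is then $N\int f_1\cdots f_r\,d\nu$.

## 3. Information pertaining to the direction of flow

In this section we compare a network with its reversal. Let $\mathbb P_\theta$ be the joint law of the epochs and the counts, and set $0/0=0$.

**Theorem 2.** *Let $m,N,\beta,p$ be as in Theorem 1. For every $\theta=(\varrho,S+A)\in\Theta$, with $\theta^*=(\varrho,S-A)$,*

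$$
d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta^*})^2\le C\,T\mathcal I\sum_{i,j}\frac{A_{ij}^2}{S_{ij}}.
$$

We interpolate by putting $F=S+uA$, $|u|<1$, and denote differentiation in $u$ by a dot. The epochs are held fixed until we explicitly average over them.

### 3.1. The generating function

Let the numbers $z_{ik}$ lie on the unit circle and differ from $-1$. Write $z^Y=\prod_{i,k}z_{ik}^{Y_{ik}}$. Put $w_{ik}=\eta+pz_{ik}\neq0$, $w_{0k}=1$, and $W_k={\rm diag}(w_{0k},\dots,w_{nk})$. Then $\mathbb E z^Y=e^{N\Psi}$, where

$$
\Psi=\int\Big(\prod_kw_{\gamma(s_k),k}-1\Big)\,\nu(d\gamma).
$$

For a customer at station $i$ at time $t$, let $1+a_i(t)$ be the expected product of the factors with $s_k<t$. Let $1+b_i(t)$ be that of the factors with $s_k>t$. Set $a_0=b_0=0$ and $g_i=(1+a_i)(1+b_i)-1$. Between epochs $a'=L^*a$ and $b'=-Lb$, while at the epochs

$$
\mathbf 1+a(s_k+)=W_k(\mathbf 1+a(s_k-)),\qquad \mathbf 1+b(s_k-)=W_k(\mathbf 1+b(s_k+)). \tag{3}
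$$

**Lemma 1.** *We have $\dot\Psi=\int_0^{s_m}\sum_{i,j}A_{ij}a_i(t)b_j(t)\,dt$. Moreover,*

$$
\sum_{i,j}A_{ij}a_ib_j=\sum_{i,j}A_{ij}(1+a_i)(1+b_j)=\sum_{i,j}A_{ij}\,(a_ig_j-a_ia_jb_j). \tag{4}
$$

*Proof.* The first equality in (4) holds because $A$ has zero row and column sums. The second follows from $\sum A_{ij}a_ia_j=0$.

Distinguishing the customers present at time $0$ from later arrivals gives

$$
\Psi=\sum_{i\ge1}\varrho_ib_i(0-)+\int_0^{s_m}\sum_jF_{0j}b_j(t)\,dt .
$$

Let $\Upsilon=\sum_{i\ge1}\varrho_i(1+a_i)\dot b_i$. By (3) it is continuous across the epochs. It equals $\sum\varrho_i\dot b_i(0-)$ at time $0$ and vanishes at $s_m$. Between epochs,

$$
\varrho_ia_i'=\sum_jF_{ji}(a_j-a_i),\qquad \varrho_i\dot b_i'=-\sum_jF_{ij}(\dot b_j-\dot b_i)-\sum_jA_{ij}b_j .
$$

As $F$ is balanced, these equations yield

$$
\Upsilon'=\sum_jF_{0j}\dot b_j-\sum_{i\ge1}\sum_jA_{ij}(1+a_i)b_j .
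$$

Consequently

$$
\dot\Psi=\int_0^{s_m}\Big(-\Upsilon'+\sum_j(F_{0j}\dot b_j+A_{0j}b_j)\Big)dt=\int_0^{s_m}\sum_{i,j}A_{ij}(1+a_i)b_j\,dt .
$$

The claim follows because the column sums of $A$ vanish. ∎

### 3.2. Construction of weights

Split the customers at random into six independent *layers*, each of intensity $N'\nu$ with $N'=N/6$. Layers 1–3 are the *main* layers, and layer $r+3$ is the *helper* of layer $r$. Let $\mathcal G$ be generated by the paths of the helpers, without their detection marks.

We call a random variable $X$ a *weight* for $\phi(z)$ if $X$ does not depend on $z$ and

$$
\mathbb E[Xz^Y\mid\mathcal G]=\phi(z)\,\mathbb E[z^Y\mid\mathcal G].
$$

Here $\phi$ may depend on $\mathcal G$. Weights can be added. Weights built from different layers can also be multiplied, because $z^Y$ factorizes over the layers. We seek a weight for $N\dot\Psi$ with a small second moment. The score is then the conditional expectation of this weight given the data, a device also used for diffusions [9].

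In a main layer, let $D_{ij}$ be the point process of jumps from $i$ to $j$, and let $M$ now denote the population of that layer. The Mecke formula [14, Ch. 4] says that $\sum_\gamma f(\gamma)$ is a weight for $N'\int f(\gamma)\prod_kw_{\gamma(s_k),k}\,\nu(d\gamma)$, for any integrable function $f$ of the path. Hence

$$
\int\phi\,dD_{ij}\quad\text{is a weight for}\quad N'F_{ij}\int\phi\,(1+a_i)(1+b_j)\,dt. \tag{5}
$$

Likewise $\hat g_i(t):=M_i(t)/(N'\varrho_i)-1$ is a centered weight for $g_i(t)$, with variance at most $C/N$. Define $Z_0^\pm=0$ and

$$
Z_i^-(dt)=\frac{D_{i0}(dt)}{N'F_{i0}}-dt,\qquad Z_i^+(dt)=\frac{D_{0i}(dt)}{N'F_{0i}}-dt .
$$

By (5), $\int\phi\,dZ_i^-$ and $\int\phi\,dZ_i^+$ are weights for $\int\phi\,a_i\,dt$ and $\int\phi\,b_i\,dt$. Each customer departs once, so the $D_{i0}$ are independent Poisson processes. The same holds for the $D_{0i}$. These weights are therefore centered, with variance at most $CN^{-1}\int\phi^2dt$.

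The cubic term in (4) requires weights for $a(t)$ and $b(t)$ at a single time $t$. We distinguish three kinds of gaps.

- A gap is *long* if $\tau_k>\ell$.
- A gap with $\tau_k\le\ell$ is *good* if $\ell>1/N$ and, at each epoch within distance $\ell$ of the gap, each helper has at least $\kappa N'/2$ customers at every station.
- All other gaps are *bad*.

This classification is $\mathcal G$-measurable.

Cut each long gap into $\lceil\tau_k\rceil$ equal cells. For $t$ in a cell $I$, put

$$
\hat a(t)=\frac1{|I|}\int_Ie^{L^*(t-s)}Z^-(ds),\qquad \hat b(t)=\frac1{|I|}\int_Ie^{L(s-t)}Z^+(ds).
$$

The differential equations for $a$ and $b$, together with $|I|\le1$, give the following.

**Lemma 2.** *On a cell $I$, the vectors $\hat a(t),\hat b(t)$ are centered weights for $a(t),b(t)$, with second moments at most $C/(N|I|)$. Values of $\hat a$ in different cells are independent.*

On short gaps these weights are too costly. We instead average over a window of length $\ell$, and use the detection noise to undo the effect of the epochs in that window. Let $K_k$ be the number of epochs within distance $\ell$ of gap $k$.

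**Lemma 3.** *For $t$ in a good gap $k$, a main layer and its helper provide weights $\hat a(t),\hat b(t)$ for $a(t),b(t)$. Given $\mathcal G$, they are centered and have second moments at most*

$$
\frac{C}{N\ell}\exp(CK_k\ell/\eta).
$$

*For $t,t'$ in good gaps with $|t-t'|>\ell$, the vectors $\hat a(t)$ and $\hat a(t')$ are independent given $\mathcal G$.*

*Proof.* Since $\ell>1/N$, we have $\eta>0$. For $t<s<t+\ell$, relation (3) gives $\mathbf 1+a(t)=\Phi(t,s)(\mathbf 1+a(s))$. Here $\Phi(t,s)$ is a product of the matrices $W_l^{-1}$ with $s_l\in(t,s)$, alternating with matrices $e^{-L^*x}$ whose arguments $x$ add up to $s-t$.

Using the population and the count of the helper, put

$$
R_{il}=\frac{M_i(s_l)-Y_{il}}{\eta M_i(s_l)},\qquad R_l={\rm diag}(1,R_{1l},\dots,R_{nl}).
$$

If $Y$ is binomial with parameters $M\geq1$ and $p$, then $\mathbb E[(M-Y)z^Y]=\eta M(\eta+pz)^{M-1}$. Thus $R_{il}$ is a weight for $1/w_{il}$. Given $\mathcal G$, the $R_{il}$ are independent, with mean $1$ and variance at most $\delta:=C/(N\eta)$.

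Obtain $\hat\Phi$ from $\Phi$ by replacing each $W_l^{-1}$ by $R_l$. Every monomial contains at most one factor per epoch, so $\hat\Phi$ is entrywise a weight for $\Phi$. Therefore

$$
\hat a(t):=\frac1\ell\int_t^{t+\ell}(\hat\Phi(t,s)\mathbf 1-\mathbf 1)\,ds+\frac1\ell\int_t^{t+\ell}\hat\Phi(t,s)\,Z^-(ds)
$$

is a centered weight for $a(t)$. It involves only departures and marks in $(t,t+\ell)$, which proves the independence.

Still conditioning on $\mathcal G$, a vector $v$ independent of $R_l$ satisfies

$$
\mathbb E\|R_lv\|^2\le(1+\delta)\,\mathbb E\|v\|^2,\qquad
\mathbb E\|R_lv-\mathbf 1\|^2\le(1+2\delta)\,\mathbb E\|v-\mathbf 1\|^2+2n\delta .
$$

The matrices $e^{-L^*x}$ fix $\mathbf 1$, and the product of their norms is at most $e^{C\ell}\le C$. Iterating gives

$$
\mathbb E\|\hat a(t)\|^2\le C\Big(\delta K_k+\frac1{N\ell}\Big)e^{2\delta K_k}.
$$

Now use $\delta K_k=C(N\ell)^{-1}K_k\ell/\eta$ and $N\ell>1$. The construction of $\hat b(t)$ is the same, with $L$, $Z^+$ and the window $(t-\ell,t)$. ∎

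### 3.3. Proof of Theorem 2

The proof has three steps. Put $\sigma_u^2=\sum A_{ij}^2/F_{ij}$, so that $\|A\|^2\le\sigma_u^2/\kappa$.

*(i) The weight.* Let $\mathcal B$ be the union of the bad gaps and $\mathcal C$ the union of the others. With superscripts indicating the main layer used, define

$$
X_1=6\sum_{i,j}\frac{A_{ij}}{F_{ij}}D^{(1)}_{ij}(\mathcal B),\qquad
X_2=N\sum_{i,j\ge1}A_{ij}\int_{\mathcal C}\hat g_j^{(2)}(t)\,Z_i^{-,(1)}(dt),
$$

$$
X_3=-N\sum_{i,j\ge1}A_{ij}\int_{\mathcal C}\hat a_i^{(1)}(t)\,\hat a_j^{(2)}(t)\,\hat b_j^{(3)}(t)\,dt .
$$

By Lemmas 1–3 and (5), $X=X_1+X_2+X_3$ is a weight for $N\dot\Psi$. Hence

$$
\partial_u\mathbb E z^Y=\mathbb E[Xz^Y]. \tag{6}
$$

The left side is continuous in $(u,z)$, and the excluded values of $z$ form a null set. Fourier inversion gives $\partial_u\mathbb P(Y=y)=\mathbb E[X;Y=y]$, and so

$$
\sum_y|\partial_u\mathbb P(Y=y)|\le(\mathbb EX^2)^{1/2}. \tag{7}
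$$

*(ii) Second moments given $\mathcal G$.* The process $\sum(A_{ij}/F_{ij})D_{ij}$ has compensator zero, because the rows of $A$ sum to zero. The martingale isometry bounds the second moment of $X_1$ by $CN|\mathcal B|\sigma_u^2$. Conditioning on layer 2 bounds that of $X_2$ by $Cs_m\|A\|^2$.

We split $X_3$ into a long and a good part. By Lemma 2, different cells give uncorrelated contributions, each with second moment at most $C\|A\|^2N^2|I|^2(N|I|)^{-3}$. The long part therefore has second moment at most

$$
C\|A\|^2\sum_{k:\tau_k>\ell}\frac{\lceil\tau_k\rceil^2}{N\tau_k}\le C\|A\|^2\sum_{k:\tau_k>\ell}\Big(\tau_k+\frac1{N\tau_k}\Big).
$$

In the good part, integrands at distance more than $\ell$ are uncorrelated. Bounding each remaining covariance by the average of the two variances, Lemma 3 gives the bound

$$
C\|A\|^2\sum_{k\ {\rm good}}\frac{\tau_k}{N\ell^2}\,e^{CK_k\ell/\eta}.
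$$

*(iii) Averaging over the epochs.* We have $\mathbb Es_m=T$. From $e^{-x}\le1/(1+x^2)$ we obtain

$$
m\,\mathbb E\Big[\frac1{N\tau_1};\tau_1>\ell\Big]=\frac{T\beta^2}N\int_{\beta\ell}^\infty\frac{e^{-x}}x\,dx\le T\mathcal I .
$$

Also,

$$
\frac{m\,\mathbb E[\tau_1;\tau_1\le\ell]}{N\ell^2}\le\frac{T\beta^2}{N}\min\{1,(\beta\ell)^{-2}\}\le CT\mathcal I. \tag{8}
$$

If $\ell=1/N$, there are no good gaps, and $N\,\mathbb E|\mathcal B|$ equals the left side of (8).

Suppose instead that $\ell>1/N$. Then $\ell\le\eta$, $\beta\ell^2\le\eta$ and $\beta\ell\le N$. The variable $K_k$ is independent of $\tau_k$, and $K_k-2$ is stochastically dominated by a Poisson variable of mean $2\beta\ell$. Hence $\mathbb Ee^{CK_k\ell/\eta}$ is bounded by a constant, and (8) controls the good part. By the Poisson lower tail bound, a short gap is bad with probability at most $3nK_ke^{-cN}$. Thus $N\,\mathbb E|\mathcal B|\le CTN^2e^{-cN}\le CT$.

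In both cases the average of $\mathbb EX^2$ over the epochs is at most $CT\mathcal I\sigma_u^2$. Finally $F_{ij}\ge(1-|u|)S_{ij}$, and $(1-|u|)^{-1/2}$ is integrable. Integrating (7) over the epochs and over $u\in(-1,1)$ proves the theorem. ∎

The same construction shows what second-order statistics can achieve.

**Proposition 1.** *Let $G$ be a polynomial of degree at most two in the counts $Y_{ik}$. Along the family $F=S+uA$, $|u|<1$,*

$$
(\partial_u\mathbb EG)^2\le C\,T\|A\|^2\,{\rm Var}\,G .
$$

*Proof.* Fix the epochs and treat every gap as long, so that $X=X_2+X_3$ is square integrable. Differentiating (6) at $z=1$ gives $\partial_u\mathbb EG=\mathbb E[GX]$. Expand $G$ in the counts of the layers. Each monomial involves at most two layers, while each term of $X_3$ has independent centered factors from three. Thus $\mathbb E[GX_3]=0$.

The variable $X_2$ is centered, with variance at most $Cs_m\|A\|^2$. Apply the Cauchy–Schwarz inequality, first given the epochs and then over them. ∎

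**Remark 1.** Consider an estimator of $F$ that is a smooth function of empirical means and cross-moments, at any lags, and that returns the true value when given the exact moments. By Proposition 1, its linearization at an interior parameter has total variance at least $c/T$. Adding further lags to the moment equations of [11] does not change this order. ◇

## 4. A moment estimator that attains the bound

We construct the estimator in three stages, each using the previous one to correct a bias. We write $O_1(x)$ for a function of $\theta$ whose value and first derivatives along $\Theta$ are bounded by $Cx$.

We first record a bound for a single customer. For a time interval $I$ and a number $x\ge0$, let $\chi_I(\gamma)$ be the number of jumps of $\gamma$ in $I$, plus $x$ if the customer is in the network at the start of $I$. If $I'$ follows $I$ at distance $d$, then

$$
\int\chi_I\,d\nu\le C(|I|+x),\qquad \int\chi_I\chi_{I'}\,d\nu\le C(|I|+x)(|I'|+x)e^{-cd}. \tag{9}
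$$

The first bound follows from stationarity. The second follows from the Markov property at the end of $I$, since a customer in the network jumps at a bounded rate and leaves at rate at least $\kappa^2$.

### 4.1. Means and cross-moments

The first stage is a variant of the estimator of [11], with centered cross-moments and a thinned sample.

**Proposition 2.** *There are estimators $\hat\varrho$ and $\tilde\theta\in\Theta$ with*

$$
\mathbb E\|\hat\varrho-\varrho\|^2\le \frac{C}{NT},\qquad \mathbb E\|\tilde\theta-\theta\|^2\le \frac CT .
$$

*Proof.* Given the epochs, a joint cumulant of counts whose epochs span a distance $d$ is at most $CNe^{-cd}$. Let $\hat\varrho$ be the average of the vectors $Y_k/(Np)$. It is unbiased given the epochs, and $\sum_k\mathbb Ee^{-cs_k}\le C\beta$ gives the first claim.

For the second claim, first take $\beta=1$ and put $\tilde Y_k=(Y_k-Np\varrho)/(p\sqrt N)$. With $L_\circ$ the restriction of $L$ to the stations,

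$$
\mathbb E[\tilde Y_0\tilde Y_1^\top]={\rm diag}(\varrho)(I-L_\circ)^{-1}.
$$

Given the epochs, the products $\tilde Y_{i,k-1}\tilde Y_{j,k}$ have bounded variances. Their covariances for $k<l$ are at most $Ce^{-c(s_{l-1}-s_k)}$. Their conditional means are bounded and independent over $k$. Their average thus has variance at most $C/m$.

Centering at the sample mean instead of $Np\varrho$ changes this average by products of two averages of the $\tilde Y_k$. A coordinate of such an average has conditional variance $v\le C$ with $\mathbb Ev\le C/m$, and conditional fourth cumulant at most $Cv$. The change therefore has second moment at most $C/m$.

The map $\theta\mapsto(\varrho,{\rm diag}(\varrho)(I-L_\circ)^{-1})$ has a Lipschitz inverse on the image of $\Theta$. Choosing $\tilde\theta\in\Theta$ with image closest to the empirical moments gives error $C/m$.

For general $\beta$ we may assume $T\ge2$. Keep $Y_0$, and keep each later snapshot with probability $1/\beta$. This produces Poisson sampling at rate one. With probability at least $1-4/T$, at least $\lfloor T/2\rfloor$ later snapshots are kept, and we use the first $\lfloor T/2\rfloor$ of them. Otherwise we return a fixed point of $\Theta$. Averaging over the thinning removes the randomization without increasing the risk. ∎

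### 4.2. Third moments of increments

Put $B=\lceil\beta\ell\rceil$ and $h=B/\beta$. By (1), $Nh\ge1$ and $B\ge\sqrt{\beta\eta}$, so that $\eta/B\le h$.

**Proposition 3.** *There are estimators with*

$$
\mathbb E\|\hat S-S\|^2\le \frac{Ch}T,\qquad \mathbb E\|\hat A-A\|^2\le \frac{CNh^2}T .
$$

*Proof.* By Proposition 2 we may assume that $h$ is below a small constant. We may also assume $m+1\ge2B$, since otherwise $h/T\ge\frac12$. Form as many disjoint windows of $2B$ consecutive snapshots as possible; there are at least $T/(4h)$.

In a window, let $U$ be the average of the last $B$ counts minus the average of the first $B$. Let $H$ be the duration of the window. It has an Erlang distribution, with $\mathbb EH^k\le Ch^k$ for $k\le4$. As $h$ is small, also $\mathbb E[H^2e^{CH}]\le Ch^2$. Given the epochs, $U=\sum_\gamma y(\gamma)$ is centered, and each customer's contribution satisfies $|y_i|\le1$.

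*(i) Means.* Let $\bar y_i$ be the value of $y_i$ under complete detection, and let $k_i$ be the number of the window's epochs at which the customer is at station $i$. Given the path, the coordinates $y_i$ are independent, with means $p\bar y_i$ and variances $p\eta k_i/B^2$.

A path whose only jump is from $i$ to $j$, in the $k$-th gap of the window, has $k_i=k$ and

$$
\bar y_j=-\bar y_i=\phi_k:=\min\{k,2B-k\}/B,
$$

where coordinates with index $0$ are ignored. By (2) its density is $F_{ij}+O_1(H)$. Again by (2), paths with two or more jumps contribute $O_1(H^2e^{CH})$ to the integral of any functional that is bounded by one and does not depend on $\theta$.

We have $\int k_i\,d\nu=2B\varrho_i$, $\mathbb E\tau_1=h/B$ and $\sum_kk\phi_k=B\sum_k\phi_k$. For distinct stations $i,j$ it follows that

$$
\begin{aligned}
\mathbb E[U_iU_j]/(Nh)&=-2c_2S_{ij}+O_1(h),\\
\mathbb E[U_i^2]/(Nh)&=2c_2\Lambda_i+2p\eta\varrho_i/(Bh)+O_1(h),\\
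\mathbb E[U_i^2U_j]/(Nh)&=2c_3A_{ij}+O_1(h).
\end{aligned} \tag{10}
$$

The coefficients

$$
c_2=\frac{p^2}B\sum_{k=1}^{2B-1}\phi_k^2,\qquad c_3=\frac1B\sum_{k=1}^{2B-1}\Big(p^3\phi_k^3+\frac{p^2\eta}B\phi_k\Big)
$$

are known and bounded away from zero.

*(ii) Variances.* Given the path, any nonconstant monomial in $y$ has mean at most $\chi_I$ in absolute value, where $I$ is the window and $x=2h$. Indeed, for a customer who is present and does not jump, $y$ is centered and has second moment at most $2\eta/B\le2h$.

Put $v_r=N(H_r+h)\ge1$ for window $r$. Given the epochs, (9) bounds every joint cumulant involving $U^{(r)}$ by $Cv_r$. A cumulant that also involves a window $r'$ at distance $d$ is at most $Cv_rv_{r'}e^{-cd}/N$.

Let $P$ be a monomial of degree $e\in\{2,3\}$. The covariance of $P(U^{(r)})$ and $P(U^{(r')})$ is a sum of products of cumulants, over partitions of the $2e$ factors in which some block meets both monomials. Singletons vanish, so there are at most $e$ blocks. The conditional variance is therefore at most $Cv_r^e$, and for $r\ne r'$ the conditional covariance is at most

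$$
C(v_r+v_{r'})^{e+1}\exp(-cd)/N .
$$

The distance $d$ is independent of $H_r,H_{r'}$ and contains at least $2B(|r-r'|-1)$ gaps. Since $(1+c/\beta)^{-2B}\le(1+2ch)^{-1}$, we have $\sum_{r'}\mathbb E\exp(-cd)\le C/h$. So the expected covariances sum over $r'$ to at most $C(Nh)^e$. The conditional means are independent across windows and bounded by $Cv_r$.

The average of $P(U^{(r)})/(Nh)$ over the windows thus has variance at most $C(Nh)^{e-2}h/T$.

*(iii) The estimators.* Replace the expectations in (10) by these averages. Evaluate the remainders, which are known functions of $\theta$, at $\tilde\theta$, and insert $\hat\varrho$ for the explicit $\varrho$. The substitutions add a mean squared error of at most $C(h^2+1/N)/T\le Ch/T$. Solve for $S_{ij}$, $\Lambda_i$ and $A_{ij}$. The entries involving node $0$ follow from the row sums. ∎

**Remark 2.** For $B=1$ and $i\ne j$, the cumulant formula gives

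$$
\mathbb E[U_i^2U_j]=\mathbb E[Y_{i0}Y_{j1}-Y_{j0}Y_{i1}].
$$

The cubic statistic thus estimates exactly the asymmetry of the cross-moments used in [11]. Its advantage at fast sampling is its smaller variance. ◇

### 4.3. Unknown short gaps

It remains to gain the logarithm. The short gaps cannot be identified, but they tend to produce small increments. We therefore use an odd test function that *decays* with the size of the increment.

**Proposition 4.** *If $\mathcal L:=\log(1/(\beta\ell))\ge1$, there is an estimator with*

$$
\mathbb E\|\check A-A\|^2\le \frac{CN}{\beta m\mathcal L}.
$$

*Proof.* In this case $h=1/\beta$ and $\eta\le\ell$. For $\zeta\in\mathbb R^n$, with $\zeta_0=0$, define

$$
\Sigma_S(\zeta)=\frac{p^2}2\sum_{i,j}S_{ij}(\zeta_i-\zeta_j)^2,\qquad
P_A(\zeta)=\frac{p^2}6\sum_{i,j}A_{ij}(\zeta_i-\zeta_j)^3=p^2\sum_{i,j\ge1}A_{ij}\zeta_i\zeta_j^2 .
$$

Then $\Sigma_S(\zeta)\asymp\|\zeta\|^2$, and $A\mapsto P_A$ is injective on circulations. Identify $A$ with its coordinate vector in a fixed basis, so that $P_A=\mathbf P^\top A$ for a vector $\mathbf P$ of linearly independent cubics.

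Fix a nonzero smooth function $\omega\ge0$ supported in $\{\frac12\le\|\zeta\|\le1\}$. The matrix

$$
\Gamma(S)=\int\mathbf P\,\mathbf P^\top\,\Sigma_S^{-2}\,\omega\,d\zeta
$$

is Lipschitz in $S$ and uniformly positive definite. Our test function is

$$
f(y)=\int_{N\ell}^{N/\beta}v^{-3/2}f_0(y/\sqrt v)\,dv,\qquad f_0(y)=\int\mathbf P(\zeta)\,\omega(\zeta)\sin(\zeta\cdot y)\,d\zeta .
$$

As $f_0$ is a Schwartz function and $N\ell\ge1$, for every coordinate vector $e_i$ we have

$$
\|f(y)\|^2+\|f(y+e_i)-f(y)\|\le\frac{C}{N\ell+\|y\|^2}. \tag{11}
$$

Let $\Delta_k=Y_k-Y_{k-1}$ and $\bar f=m^{-1}\sum_kf(\Delta_k)$.

*(i) The mean.* Regard an undetected customer as recorded at $0$. For a gap of length $t$ and $i\ne j$, let $NJ_{ij}(t)$ be the mean number of customers recorded first at $i$ and then at $j$. Set $J_{ii}=0$. These numbers of customers are independent Poisson variables, and $J(t)$ is balanced by stationarity. For distinct stations $i,j$,

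$$
J_{ij}=p^2\varrho_i(e^{Lt})_{ij},\qquad J_{i0}=p\eta\varrho_i+p^2\varrho_i(e^{Lt})_{i0},\qquad J_{0i}=p\eta\varrho_i+p^2\varrho_i(e^{L^*t})_{i0}.
$$

In particular $J_{i0},J_{0i}\ge c\min\{t,1\}$. Taylor's formula gives

$$
J(t)=p^2tF+p\eta E+O_1(t^2(1+t)), \tag{12}
$$

where $E_{i0}=E_{0i}=\varrho_i$ and the other entries of $E$ vanish.

Fix $v\in[N\ell,N/\beta]$ and $\zeta$ in the support of $\omega$. Put $\delta_{ij}=(\zeta_j-\zeta_i)/\sqrt v$, substitute $t=vx/N$, and set

$$
\mathcal R=\beta t+N\sum J_{ij}(1-\cos\delta_{ij}),\qquad
\mathcal J=\sqrt v\,N\sum J_{ij}(\sin\delta_{ij}-\delta_{ij}).
$$

Balance implies $\sum J_{ij}\delta_{ij}=0$. The compound Poisson characteristic function therefore gives

$$
v^{-1/2}\,\mathbb E\sin(\zeta\cdot\Delta_1/\sqrt v)=\frac\beta N\int_0^\infty e^{-\mathcal R}\sqrt v\,\sin(\mathcal J/\sqrt v)\,dx. \tag{13}
$$

Let $\varepsilon_v=N\ell/v+\beta v/N\le2$. It dominates $1/v$, $N\eta/v$ and $v/N$. Inserting (12) and expanding the sine and the cosine, we find

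$$
\mathcal R=x\Sigma_S(\zeta)+O_1(\varepsilon_v(1+x)^3),\qquad
\mathcal J=xP_A(\zeta)+O_1(\varepsilon_v(1+x)^3).
$$

The symmetric matrices $S$ and $E$ do not contribute to $\mathcal J$. Furthermore,

$$
\mathcal R\ge t+c\,\frac Nv\min\{t,1\}\ge c\min\{x,\sqrt x\},
$$

and $x\Sigma_S$ obeys the same lower bound. By the mean value theorem, applied to the integrand of (13) and to its $\theta$-derivatives, this integrand equals

$$
xP_Ae^{-x\Sigma_S}+O_1\big(\varepsilon_v(1+x)^Ce^{-c\sqrt x}\big).
$$

Its integral is $P_A/\Sigma_S^2+O_1(\varepsilon_v)$. Over the range of $v$ we have $\int dv/v=\mathcal L$ and $\int\varepsilon_v\,dv/v\le2$. Hence

$$
\mathbb E\bar f=\frac\beta N\big(\mathcal L\,\Gamma(S)A+r(\theta)\big), \tag{14}
$$

for a known function $r=O_1(1)$.

*(ii) The variance.* Suppose that $Z$ has independent Poisson coordinates with means at least $x$. Then

$$
\sup_{y\in\mathbb Z^n}\mathbb E\,\frac1{N\ell+\|y\pm Z\|^2}\le\frac C{N\ell+x}. \tag{15}
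$$

This is trivial for $x\le N\ell$. For larger $x$, the point probabilities of $Z$ are at most $Cx^{-n/2}$, and

$$
\sum_{\|y\|^2\le x}(1+\|y\|^2)^{-1}\le Cx^{n/2-1}
$$

because $n\ge3$. The remaining lattice points contribute at most $1/x$.

Condition on the epochs. The customers who are detected at $s_{k-1}$ and have left by $s_k$ contribute to $\Delta_k$ an independent term $-Z$ of this kind, with $x=cN\min\{\tau_k,1\}$. Those who arrive during the gap and are detected at $s_k$ contribute such a term $+Z$. By (11) and (15), after averaging over the epochs,

$$
\mathbb E\|f(\Delta_k)\|^2\le\frac CN\,\mathbb E\,\frac1{\ell+\min\{\tau_k,1\}}\le\frac{C\beta\mathcal L}N. \tag{16}
$$

For $l\ge k+2$, condition on the epochs again. Let $V_k,V_l$ be the contributions to $\Delta_k,\Delta_l$ of the customers who contribute a nonzero vector to both. By (9) with $x=2\eta$, the total variances of $V_k$ and $V_l$ are at most

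$$
CN(\tau_k+\eta)(\tau_l+\eta)e^{-c(s_{l-1}-s_k)} .
$$

The vectors $\Delta_k-V_k$, $\Delta_l-V_l$ and $(V_k,V_l)$ are independent. The first contains the term $-Z$ of gap $k$, and the second contains the term $+Z$ of gap $l$.

Integrating out these two vectors turns $f(\Delta_k)$ and $f(\Delta_l)$ into functions of $V_k$ and $V_l$, without changing their covariance. By (11) and (15), the first function has Lipschitz constant at most $C/(N(\ell+\min\{\tau_k,1\}))$ on $\mathbb Z^n$, and likewise for the second. As $\eta\le\ell$, the Cauchy–Schwarz inequality bounds the conditional covariance by

$$
CN^{-1}(1+\tau_k)(1+\tau_l)e^{-c(s_{l-1}-s_k)} .
$$

The expectations of these bounds sum over $l$ to at most $C\beta/N$. The terms with $|k-l|\le1$ are controlled by (16). So are the conditional means, which are independent over $k$. Thus

$$
\mathbb E\|\bar f-\mathbb E\bar f\|^2\le\frac{C\beta\mathcal L}{Nm}. \tag{17}
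$$

*(iii) The estimator.* Project $\hat S$ onto the convex set of symmetric parts occurring in $\Theta$; its mean squared error is at most $C/m$. Let $\theta'$ be the projection of $(\hat\varrho,\hat S+\hat A)$ onto $\Theta$; its mean squared error is at most $CN/(\beta m)$. Define

$$
\check A=\mathcal L^{-1}\,\Gamma(\hat S)^{-1}\Big(\frac N\beta\bar f-r(\theta')\Big).
$$

By (14) and (17),

$$
\mathbb E\|\check A-A\|^2\le C\Big(\frac1m+\frac N{\beta m\mathcal L^2}+\frac N{\beta m\mathcal L}\Big).
$$

The last term dominates, since $1\le\mathcal L\le N/\beta$. ∎

### 4.4. The upper bound in Theorem 1

If $\mathcal I\le2$, use $\tilde\theta$. Otherwise $\mathcal I\le2(\mathcal I-1)$, and there are two cases.

- If $\beta\ell>1/e$, then $h\le4\ell$, so that $\mathcal I\le2/(N\ell^2)\le C/(Nh^2)$. Since $Nh\ge1$, the estimator $(\hat\varrho,\hat S+\hat A)$ has mean squared error at most $CNh^2/T$.
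- If $\beta\ell\le1/e$, then $\mathcal I\le6\beta^2\mathcal L/N$. The estimator $(\hat\varrho,\hat S+\check A)$ has mean squared error at most $CN/(\beta m\mathcal L)$.

In both cases projection onto $\Theta$ gives an error of at most $C\min\{1,1/(T\mathcal I)\}$. The bound carries over to $Q$, which is a Lipschitz function of $\theta$. None of the estimators uses the epochs. ∎

## 5. The circle network

For $\epsilon\in[-1,1]$, define $\theta_\epsilon\in\Theta$ by $\varrho_i=F_{0i}=F_{i0}=1$ and $F_{i,i\pm1}=(1\pm\epsilon)/2$, with station indices taken cyclically and all other flows zero. The arrival rates equal $N$, the service rates equal $2$, and $q_{i,i\pm1}=(1\pm\epsilon)/4$. For $n=5$, the values $\epsilon=1$ and $\epsilon=0$ give the routing matrices of the circle and the symmetric circle in [11, Experiment 1].

For $\epsilon>0$ we have $\theta_\epsilon^*=\theta_{-\epsilon}$, and Theorem 2 gives

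$$
d_{\rm TV}(\mathbb P_{\theta_\epsilon},\mathbb P_{\theta_{-\epsilon}})^2\le C\epsilon^2T\mathcal I,\qquad\text{while}\qquad \|Q_\epsilon-Q_{-\epsilon}\|^2=n\epsilon^2/2. \tag{18}
$$

Take $\epsilon^2=c\min\{1,1/(T\mathcal I)\}$, with $c$ so small that the total variation distance is at most $\frac12$. For any estimator $\hat Q$, the rule that selects the nearer of $Q_{\pm\epsilon}$ errs with probability at least $\frac14$ under one of the two laws. Under that law the mean squared error is at least $n\epsilon^2/32$. This proves the lower bound and completes the proof of Theorem 1. ∎

Let $m^*(\epsilon)$ be the least $m\geq1$ for which some test between $\theta_\epsilon$ and $\theta_{-\epsilon}$ has both error probabilities at most $\frac14$.

**Corollary 1.** *For $0<\epsilon\le1$, $N\ge1$, $\beta\ge1$ and $p\in[\kappa,1]$, whether or not the epochs are observed,*

$$
m^*(\epsilon)\asymp\frac{\beta}{\epsilon^2\,\mathcal I}.
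$$

*Proof.* The lower bound follows from (18). The upper bound follows from Theorem 1 and Markov's inequality. Rounding $m$ upwards is harmless, since $\log(1+x^2)\le x$ implies $\mathcal I\le2\beta$. ∎

For $N\ge3$, evaluating (1) gives the following regimes.

| Detection | Sampling rate | Order of $\epsilon^2m^*(\epsilon)$ |
|---|---|---|
| $p=1$ | $1\le\beta\le\sqrt{N/\log N}$ | $\beta$ |
| $p=1$ | $\sqrt{N/\log N}\le\beta\le N$ | $N/(\beta\log(2N/\beta))$ |
| $p=1$ | $\beta\ge N$ | $\beta/N$ |
| $\kappa\le p\le1-\kappa$ | $1\le\beta\le N$ | $\beta$ |
| $\kappa\le p\le1-\kappa$ | $N\le\beta\le N^2$ | $N$ |
| $\kappa\le p\le1-\kappa$ | $\beta\ge N^2$ | $\beta/N$ |

With complete counts there are thus two optimal scales for the sampling rate: that of the service rates and that of the arrival rates. Between them the cost rises by a factor of up to $\sqrt{N/\log N}$.

**Remark 3.** This rise concerns the direction only. For $p=1$ and $1\le\beta\le N$, Proposition 3 estimates the undirected flows with mean squared error $C/m$. At $\beta=\sqrt{N/\log N}$, a bounded number of snapshots therefore finds the links of the circle with any prescribed confidence, while of order $\sqrt{N/\log N}$ snapshots are needed to orient them. ◇

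**Remark 4.** Suppose that the epochs are equidistant with spacing $1/\beta$. Treating every gap as long in Section 3.3 gives Theorem 2 with $1+\beta^2/N$ in place of $\mathcal I$. For $p=1$ and $\sqrt N\le\beta\le N$, equidistant sampling thus needs at least $c\log(2N/\beta)$ times as many snapshots as Poisson sampling with unrecorded epochs. ◇

## 6. Concluding remarks

We have determined the order of the best possible accuracy for the routing matrix of a Markovian infinite-server network, jointly in the sample size, the load, the sampling rate and the detection probability. The lower bound of Theorem 1 also applies to every larger model that contains the circle with exponential service times. This includes models with unknown service-time distributions or unknown detection probabilities, such as those proposed in [11]. We have not proved the upper bound for those models.

Two further questions remain open.

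- *Constants.* We have not tracked the dependence on $n$ and $\kappa$, nor the constant factor that may be lost when the epochs are not recorded.
- *Other regimes.* Slow sampling ($\beta<1$) and stations without external flows are not covered. For $n=2$ the proof of Theorem 2 still applies, but (15) fails, and we do not know whether the full logarithm can be gained without the epochs.
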